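# What Is a Convex-Concave $Q^*$ Worth? The Exact Search Scale of Continuous-Action Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex-concave $Q$-networks encode the belief that the optimal $Q$-function of a zero-sum Markov game is convex in one player's action and concave in the other's. The existing guarantee for them also needs approximate closure under the Bellman operator, and it degrades exponentially with the action dimension. We ask what the belief alone is worth. The answer is a length, $(1-\gamma)/(\gamma L_P)$, where $\gamma$ is the discount factor and $L_P$ is the Lipschitz constant of the transitions in the actions. Cover each action set optimally by $n$ balls of equal radius. If the two radii sum to less than this length, a finite-state game can be solved to any accuracy with $n^2$ times a polynomial number of samples. If their sum exceeds it by a fixed margin, $n^{\Omega(1)}$ queries are necessary, even when the dynamics are known. Both statements hold for every pair of convex action sets. For balls and cubes of circumradii $D_{\mathcal U}$ and $D_{\mathcal V}$, the sample complexity is polynomial if and only if $\gamma(1+L_P(D_{\mathcal U}+D_{\mathcal V}))\le1$.

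## 1 Introduction

We study discounted two-player zero-sum Markov games with high-dimensional continuous actions. Each Bellman backup in such a game is a minimax problem. Gupta et al. (2026) make this problem tractable by fitting networks of the form
$$Q(s,u,v)=N^1(s,u)-N^2(s,v)+u^\top M(s)v,\tag{1}$$
with $N^1$ and $N^2$ convex in the actions. Suppose that their modelling choice is right, so that the optimal function $Q^*$ is convex-concave. Does the game become easy to solve?

The obstacle is a circularity. The function $r+\gamma PW$ is convex-concave when $W$ is the optimal value function $V^*$. It need not be for any other $W$, including every iterate of value iteration. Using the convexity therefore seems to require knowing the solution.

In this work, we determine how much of the circularity can be broken. Below a total resolution of $(1-\gamma)/(\gamma L_P)$, shared between the two players, gradient steps can replace search over actions. Above that resolution, convexity saves at most a constant factor in the exponent of exhaustive search.

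The closest prior result is Theorem 1 of Gupta et al. (2026). Its bound contains the inherent Bellman error of the class (1), which can be large even when $Q^*$ is convex-concave, multiplied by a factor exponential in the action dimension. Bhandari and Russo (2024) dispense with closure for policy gradient in finite-horizon problems, but their stationary results use exact or approximate closure. For $Q^*$ linear in given features, Weisz et al. (2021) and Wang et al. (2021) prove exponential lower bounds. We borrow their device of hiding the optimal action among nearly orthogonal vectors. In static convex optimization, Singer and Vondrák (2015) and Risteski and Li (2016) study perturbed values, and Sangsiri and Tao (2026) show that gradient errors of size $\eta$ force an error of order $\eta R$ at radius $R$. In our problem the perturbation is the learner's own value error, passed through a transition kernel. To our knowledge, no earlier work locates the boundary of tractability for it. We make the following contributions.

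- **Contribution 1.** We give a variant of value iteration that converges without Bellman completeness or concentrability. It searches the action sets only at a fixed resolution, independent of the target accuracy (Theorem 1).
- **Contribution 2.** We prove that this resolution is exact, including its constant, for every pair of convex action sets and every modulus of strong convexity (Theorem 2). For balls and cubes this gives a complete dichotomy, including the critical case (Corollary 2).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\Pi_A$ for projection onto a convex set $A$, and $\Phi$ for the standard normal distribution function. We set $\operatorname{sgn}0=1$.

A game has a Borel state space $\mathcal S$, action sets $\mathcal U\subset\mathbb R^{d_u}$ and $\mathcal V\subset\mathbb R^{d_v}$, a measurable reward $r$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. Player 1 chooses $u$ to minimize the discounted return and player 2 chooses $v$ to maximize it. Put $d=d_u+d_v$, and put $S=|\mathcal S|$ when $\mathcal S$ is finite. The optimal functions are the unique bounded solution of
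$$Q^*=r+\gamma PV^*,\qquad V^*(s)=\min_u\max_vQ^*(s,u,v).\tag{2}$$
For Markov policies $\pi,\mu$ with value function $V^{\pi,\mu}$, and a state distribution $\rho$, let
$$\mathtt{NashGap}_\rho(\pi,\mu)=\mathbb E_{s\sim\rho}\Big[\sup_{\mu'}V^{\pi,\mu'}(s)-\inf_{\pi'}V^{\pi',\mu}(s)\Big].$$
The learner chooses triples $(s,u,v)$ adaptively. Each *sample* reveals $r(s,u,v)$ and a draw from $P(\cdot\mid s,u,v)$.

## 3 Convex-Concave Realizability

The action sets and the following constants are known to the learner.

**Assumption 1 (Action sets).** $\mathcal U$ and $\mathcal V$ are compact and convex, with diameter at most $D$. Each contains a ball of radius $D_{\rm in}>0$.

**Assumption 2 (Rewards and transitions).** We have $|r|\le R_{\max}$. When the actions change from $(u,v)$ to $(u',v')$, the reward changes by at most $L_r(|u-u'|+|v-v'|)$. The probability of any set of next states changes by at most $L_P(|u-u'|+|v-v'|)$.

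**Assumption 3 (Realizability).** We have $\|V^*\|_\infty\le V_{\max}$. For some $m\ge0$, each $Q^*(s,\cdot,\cdot)$ is $m$-strongly convex in $u$ and $m$-strongly concave in $v$.

Assumption 2 consists of the boundedness and Lipschitz conditions of Gupta et al. (2026). The main case of Assumption 3 is $m=0$, which is plain convexity-concavity.

Let $D_n(A)$ be the least radius for which $n$ closed balls centred in $A$ cover $A$. Put
$$\eta_0=2\gamma L_PV_{\max},\qquad \phi(R)=\max_{0\le z\le R}\Big(z-\frac{mz^2}{2\eta_0}\Big).$$
The function $\phi$ is nondecreasing and $1$-Lipschitz. Both of our theorems are governed by
$$\boxed{\ \kappa_n=\gamma\Big(1+L_P\big[\phi(D_n(\mathcal U))+\phi(D_n(\mathcal V))\big]\Big).\ }$$
When $m=0$ we have $\phi(R)=R$, so $\kappa_n<1$ says that
$$D_n(\mathcal U)+D_n(\mathcal V)<\frac{1-\gamma}{\gamma L_P}.$$

## 4 Anchored Minimax Value Iteration

Our backup runs gradient descent-ascent on $r+\gamma PW$, although this function may be neither convex nor concave. Each player is pulled toward an *anchor*, with a force that depends on the current bound $\Delta$ on $\|W-V^*\|_\infty$. Gradients are estimated as in Flaxman et al. (2005).

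For a point $u$, write $u^\tau=(1-\tau)u+\tau o$, where $o$ is the centre of the inscribed ball of the relevant action set. We use the same notation for sets. The parameters $\tau,\beta,N$ below are specified in Lemma 2.

> **Subroutine** $\mathrm{Play}(s,W,\Delta;\,c,R;\,c',R')$
>
> 1. Set $\eta=2\gamma L_P\Delta$, $\lambda=(\eta/R-m)_+$ and $\lambda'=(\eta/R'-m)_+$. Start at $(u_1,v_1)=(c^\tau,c'^\tau)$.
> 2. For $t=1,\dots,N$, draw $e_t$ uniformly from the unit sphere of $\mathbb R^d$. Sample a reward $r_t$ and a next state $s'_t$ at state $s$ and joint action $(u_t,v_t)+\tau D_{\rm in}e_t$. Set
> $$y_t=r_t+\gamma W(s'_t),\qquad (g_t^u,g_t^v)=\frac{d\,y_t}{\tau D_{\rm in}}\,e_t,$$
> $$u_{t+1}=\Pi_{\mathcal U^\tau}\big[u_t-\beta\big(g_t^u+\lambda(u_t-c^\tau)\big)\big],\qquad v_{t+1}=\Pi_{\mathcal V^\tau}\big[v_t+\beta\big(g_t^v-\lambda'(v_t-c'^\tau)\big)\big].$$
> 3. Return the averages $\bar y,\bar u,\bar v$ over $t\le N$.

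> **Algorithm 1.** Inputs: an integer $n$ with $\kappa_n<1$, and $\epsilon\in(0,V_{\max}]$.
>
> 1. Let $c_1,\dots,c_n$ and $c'_1,\dots,c'_n$ be the centres of optimal covers of $\mathcal U$ and $\mathcal V$. Set $R=D_n(\mathcal U)+\frac{1-\kappa_n}{4L_P}$ and $R'=D_n(\mathcal V)+\frac{1-\kappa_n}{4L_P}$.
> 2. Set $\kappa=\frac{1+\kappa_n}2$, $\xi=\frac{(1-\kappa)\epsilon}6$, $K=\big\lceil\frac{\log(2V_{\max}/\epsilon)}{1-\kappa}\big\rceil$, $W_0=0$ and $\Delta_0=V_{\max}$.
> 3. For $k=0,\dots,K-1$ and each state $s$, obtain $\bar y_{ij}$ from $\mathrm{Play}(s,W_k,\Delta_k;c_i,R;c'_j,R')$ for all $i,j\le n$. Set
> $$W_{k+1}(s)=\min_i\max_j\bar y_{ij}-\gamma L_P\Delta_k\big(\phi(R)-\phi(R')\big),$$
> clipped to $[-V_{\max},V_{\max}]$. Set $\Delta_{k+1}=\kappa\Delta_k+3\xi$.
> 4. Output $W_K$.

**Sources of error in Algorithm 1.** A value error $\Delta$ harms a backup in two ways. It shifts the observed payoffs by up to $\gamma\Delta$, as in ordinary value iteration. It also shifts the gradients by up to $\eta=2\gamma L_P\Delta$, which can trap the players at a false saddle point. With the right anchors, the second effect moves the estimate within an interval of length $\eta(\phi(R)+\phi(R'))$. Step 3 centres that interval. Adding the two effects explains the form of $\kappa_n$.

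Below, $\tilde O$ hides logarithms and polynomial dependence on $D,L_P,L_r,R_{\max},V_{\max}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\kappa_n<1$.*

*(a) Let $\mathcal S$ be finite and $p\in(0,1)$. With probability at least $1-p$, Algorithm 1 achieves $\|W_K-V^*\|_\infty\le\epsilon$. The number of samples it uses is*
$$\tilde O\!\left(\frac{n^2\,S\,d^2}{D_{\rm in}^2\,(1-\kappa_n)^5\,\epsilon^4}\right).$$

*(b) For arbitrary $\mathcal S$, a recursive form of the algorithm estimates $V^*(s)$ at a given state with expected absolute error at most $\epsilon$. It uses at most $2(n^2N)^K$ samples, where $N=\tilde O(d^2D_{\rm in}^{-2}\xi^{-4})$.*

The proof is in Appendix A. Neither bound has an approximation error term. For fixed $\epsilon$ and $\kappa_n$, part (b) is polynomial in $n$, $d$ and $1/D_{\rm in}$ on any continuous state space. These gains use adaptive sampling, whereas Gupta et al. (2026) sample from a fixed distribution.

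Enough curvature removes the search altogether. Since $\phi\le\gamma L_PV_{\max}/m$, we may take $n=1$ on any action sets once $m>2\gamma^2L_P^2V_{\max}/(1-\gamma)$.

**Corollary 1.** *In Theorem 1(a), one further call to* Play *per state gives pure policies such that, with probability at least $1-2p$, every $\rho$ satisfies*
$$\mathtt{NashGap}_\rho(\pi,\mu)\le\frac{8(1+L_PD)\,\epsilon}{1-\gamma}.$$

## 5 Sharpness of the Threshold

The condition $\kappa_n<1$ comes from the analysis of one algorithm. We now show that no algorithm can improve its constant.

**Theorem 2.** *Fix $\gamma,L_P,D,V_{\max},m$ and a margin $\alpha\in(0,1]$. There are constants $c,C>0$, depending only on these, with the following property. Let $\mathcal U,\mathcal V$ be any sets satisfying Assumption 1, and suppose that $\kappa_n\ge1+\alpha$ for some $n\ge C$. Then there is a finite family of games on these action sets such that:*

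1. *The games share one transition kernel on at most $Cd$ states. They satisfy Assumptions 2 and 3 with $R_{\max}=4\eta_0D+mD^2$ and $L_r=3\eta_0+mD$.*
2. *Each $Q^*$ has the form (1), with $M=0$ and smooth convex functions $N^1,N^2$.*
3. *Starting from the uniform distribution $\sigma$, the state distribution is at most $C\sigma$ at all times and under all policies.*
4. *Let a randomized algorithm know the family and make $T$ queries, each returning the exact reward and all its derivatives. On some game of the family, its output satisfies $\mathtt{NashGap}_\sigma\le V_{\max}/10$ with probability at most*
$$C\,(T+1)\,n^{-c}.$$
*The same bound holds for returning a function $W$ with $\mathbb E_\sigma|W-V^*|\le V_{\max}/10$.*

The proof is in Appendix B. By item 3, the concentrability coefficients of the hard games are bounded independently of the dimension.

**The hard games.** Each game has a hidden direction $\theta$, and the signs of $V^*=\pm V_{\max}$ encode it. The reward reveals $\theta$ only at actions correlated with $\theta$. At all other actions, the slope that makes $Q^*$ convex and points toward the optimum comes from $\gamma PV^*$. A learner who does not know $V^*$ cannot see that slope. The construction is consistent when the gain from following the slope pays for the value differences that create it, and $\kappa_n>1$ ensures this.

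Two ingredients make the constant exact. Lemma 3 finds many nearly orthogonal directions in any convex set that is hard to cover, with no loss in length. Lemma 4 builds a kernel that turns almost the whole Lipschitz budget $L_P$ into slope, for all directions at once.

**Remark 1 (Continuous states).** Identify the states with the integers in $[1,S]$, and interpolate $r$ and $P$ linearly between them. Then $Q^*$ is interpolated in the same way and remains convex-concave. Hardness therefore persists when the state space is an interval.

**Corollary 2.** *Let $m=0$ and fix $\gamma$ and positive $L_P,L_r,R_{\max},V_{\max}$. Let $\mathcal U,\mathcal V\subset\mathbb R^k$ be Euclidean balls or cubes of fixed circumradii $D_{\mathcal U},D_{\mathcal V}$. Finite-state games satisfying Assumptions 1–3 can be solved to Nash gap $\epsilon$, with probability $3/4$ and $\mathrm{poly}(k,S,1/\epsilon)$ samples, if and only if*
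$$\gamma\big(1+L_P(D_{\mathcal U}+D_{\mathcal V})\big)\le1.$$
*Otherwise $\exp(\Omega(k))$ samples are needed at a fixed accuracy. If $\mathcal U,\mathcal V$ are instead $\ell^1$-balls of the same circumradii, polynomially many samples always suffice.*

## 6 Conclusion

A convex-concave $Q^*$ lets a learner stop searching the action sets at total resolution $(1-\gamma)/(\gamma L_P)$, and in the worst case no sooner. A polynomial guarantee beyond this boundary needs another assumption, such as Bellman completeness.

Two questions remain open. We have located the critical scale exactly, but our exponents of $n$ do not match. Also, Theorem 2 concerns the shape constraint in (1). It does not show hardness when $Q^*$ is exactly a network of a prescribed small size.

## Appendix A: Proofs of Theorem 1 and Corollary 1

### A.1 Standard tools

**Fact 1 (Zinkevich, 2003).** Let $A$ be compact and convex with diameter at most $D$. Suppose that $|p_t|\le G$ and $u_{t+1}=\Pi_A(u_t-\beta p_t)$, where $u_1\in A$ and $\beta=D/(G\sqrt N)$. Then $\sum_{t\le N}\langle p_t,u_t-u\rangle\le DG\sqrt N$ for all $u\in A$.

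**Fact 2 (Flaxman et al., 2005).** Let $F$ be continuous on $\mathbb R^d$, and let $\hat F(x)$ be its mean on the ball of radius $b$ about $x$. Then $\nabla\hat F(x)=\frac db\,\mathbb E[F(x+be)e]$, with $e$ uniform on the unit sphere.

**Fact 3 (Pinelis, 1994).** A sum of $N$ martingale differences in a Euclidean space, each of norm at most $b$, has norm above $b\Lambda\sqrt N$ with probability at most $2\exp(-\Lambda^2/2)$.

### A.2 Error of one backup

**Lemma 1.** *Let $0<\eta\le\eta_0$, $R>0$, $\lambda=(\eta/R-m)_+$ and $|u-c|\le R$. Then every $x$ satisfies*
$$\eta|u-x|-\tfrac m2|u-x|^2+\lambda\langle x-c,u-x\rangle\le\eta\,\phi(R).$$

*Proof.* We have $2\langle x-c,u-x\rangle=|u-c|^2-|x-c|^2-|u-x|^2$. So the left side is at most
$$\eta|u-x|-\frac{m+\lambda}2|u-x|^2+\frac{\lambda R^2}2\le\frac{\eta^2}{2(m+\lambda)}+\frac{\lambda R^2}2.$$
This equals $\eta R-mR^2/2$ if $\eta\ge mR$, and $\eta^2/(2m)$ otherwise. In both cases it is $\max_{0\le z\le R}(\eta z-mz^2/2)$. That is at most $\eta\phi(R)$ because $\eta\le\eta_0$. ∎

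Put $Q_{\max}=R_{\max}+V_{\max}$ and $L_Q=L_r+\eta_0$. By (2), $Q^*$ is $L_Q$-Lipschitz in each action.

**Lemma 2.** *Let $\|W\|_\infty\le V_{\max}$ and $\|W-V^*\|_\infty\le\Delta$, where $0<\Delta\le V_{\max}$. Given $\xi>0$ and $p'\in(0,1)$, run* Play *with*
$$\tau=\min\Big\{\frac12,\frac{\xi}{4L_QD}\Big\},\qquad N=\Big\lceil\Big(\frac{10DG\Lambda}{\xi}\Big)^2\Big\rceil,\qquad\beta=\frac D{G\sqrt N},$$
*where $G=\frac{dQ_{\max}}{\tau D_{\rm in}}+\frac{\eta_0D}{\min(R,R')}$ and $\Lambda=\sqrt{2\log(10/p')}$. Write $f=Q^*(s,\cdot,\cdot)$. With probability at least $1-p'$, there is a number $\bar f$ with $|\bar y-\bar f|\le\gamma\Delta+\xi$ such that*
$$f(\bar u,v)-\eta\phi(R')-\xi\ \le\ \bar f\ \le\ f(u,\bar v)+\eta\phi(R)+\xi\tag{3}$$
*for all $u\in\mathcal U$ with $|u-c|\le R$ and all $v\in\mathcal V$ with $|v-c'|\le R'$. This remains true if each $W(s_t')$ is replaced by a fresh unbiased estimate bounded in absolute value by $V_{\max}$.*

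*Proof.* The sampled function is $f+h$, where $h=\gamma P(W-V^*)$. We have $|h|\le\gamma\Delta$. Since $W-V^*$ has oscillation at most $2\Delta$, the function $h$ is $\eta$-Lipschitz in each action.

Let $\hat f,\hat h$ be the means of $f,h$ over balls of radius $\tau D_{\rm in}$. For centres in $\mathcal U^\tau\times\mathcal V^\tau$, these balls lie in $\mathcal U\times\mathcal V$. On that set of centres, $\hat f$ is $m$-strongly convex-concave, $|\hat f-f|\le L_Q\tau D$, and $|\nabla_u\hat h|,|\nabla_v\hat h|\le\eta$. Define $\bar f=\frac1N\sum_t\hat f(u_t,v_t)$.

Let $p_t=g_t^u+\lambda(u_t-c^\tau)$, so that $|p_t|\le G$. By Fact 2, its mean given the past is
$$\bar p_t=\nabla_u(\hat f+\hat h)(u_t,v_t)+\lambda(u_t-c^\tau).$$
Apply Fact 3 to $\sum_t(\bar p_t-p_t)$ and $\sum_t\langle\bar p_t-p_t,u_t-u_1\rangle$. Apply it also to their two analogues for player 2, and to the centred sum of the $y_t$. All five bounds hold with probability at least $1-p'$. On this event, Fact 1 gives, simultaneously for all $u\in\mathcal U$,
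$$\frac1N\sum_t\langle\bar p_t,u_t-u^\tau\rangle\le\frac{DG+4DG\Lambda}{\sqrt N}\le\frac\xi2.$$

If $|u-c|\le R$, then $|u^\tau-c^\tau|\le R$. Strong convexity and Lemma 1 give
$$\begin{aligned}\hat f(u_t,v_t)-\hat f(u^\tau,v_t)&\le\langle\bar p_t,u_t-u^\tau\rangle+\eta|u^\tau-u_t|-\tfrac m2|u^\tau-u_t|^2+\lambda\langle u_t-c^\tau,u^\tau-u_t\rangle\\&\le\langle\bar p_t,u_t-u^\tau\rangle+\eta\phi(R).\end{aligned}$$
Moreover, $|\hat f(u^\tau,v_t)-f(u,v_t)|\le2L_Q\tau D\le\xi/2$. Averaging over $t$ and using concavity in $v$ proves the right half of (3). The left half is symmetric.

Finally, the conditional mean of $y_t$ is within $\gamma\Delta+2L_Q\tau D$ of $\hat f(u_t,v_t)$. The fifth martingale bound adds at most $2Q_{\max}\Lambda/\sqrt N\le\xi/2$ to $|\bar y-\bar f|$. ∎

### A.3 Error across iterations

Suppose that $\|W_k-V^*\|_\infty\le\Delta_k\le V_{\max}$, and that Lemma 2 succeeds in all $n^2$ calls at a state $s$. Let $(u^*,v^*)$ be a saddle point of $f=Q^*(s,\cdot,\cdot)$. Choose $i^*,j^*$ with $|u^*-c_{i^*}|\le R$ and $|v^*-c'_{j^*}|\le R'$. Since $f(u^*,\cdot)\le V^*(s)\le f(\cdot,v^*)$, Lemma 2 gives
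$$\bar y_{i^*j}\le V^*(s)+\gamma\Delta_k+\eta\phi(R)+2\xi\quad\text{for all }j,$$
$$\bar y_{ij^*}\ge V^*(s)-\gamma\Delta_k-\eta\phi(R')-2\xi\quad\text{for all }i.$$
Hence $\min_i\max_j\bar y_{ij}$ obeys both bounds. After centring and clipping,
$$|W_{k+1}(s)-V^*(s)|\le\gamma\big(1+L_P[\phi(R)+\phi(R')]\big)\Delta_k+2\xi\le\kappa\Delta_k+2\xi.\tag{4}$$
The recursion for $\Delta_k$ gives $\Delta_k\le V_{\max}$ for all $k$, and $\Delta_K\le\kappa^KV_{\max}+\epsilon/2\le\epsilon$.

For part (a), take $p'=p/(n^2SK)$ and use induction with a union bound. The algorithm draws $n^2SKN$ samples, and $N=\tilde O(d^2D_{\rm in}^{-2}\xi^{-4})$.

For part (b), we recurse as in Kearns et al. (2002). Let $\widehat W_0=0$. Compute $\widehat W_{k+1}(s)$ by step 3, making a fresh call to $\widehat W_k$ at every sampled next state. Suppose inductively that $\mathbb E|\widehat W_k(s)-V^*(s)|\le\Delta_k$ for all $s$. Then Lemma 2 applies with $W=\mathbb E\widehat W_k$. Take $p'=\xi/(2n^2V_{\max})$, so that failures contribute at most $\xi$ to the expected error. By (4), the expected error of $\widehat W_{k+1}(s)$ is at most $\kappa\Delta_k+3\xi=\Delta_{k+1}$. The number of samples is $\sum_{k=1}^K(n^2N)^k\le2(n^2N)^K$. ∎

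### A.4 Proof of Corollary 1

At each state, run Play with $W=W_K$, $\Delta=\epsilon$, $R=R'=D$, arbitrary anchors and $p'=p/S$. Set $(\pi(s),\mu(s))=(\bar u,\bar v)$. By (3),
$$\max_vQ^*(s,\pi(s),v)-\min_uQ^*(s,u,\mu(s))\le4\gamma L_PD\epsilon+2\xi\le\zeta:=4(1+L_PD)\epsilon.$$
Thus $Q^*(s,\pi(s),v)\le V^*(s)+\zeta$ for all $s,v$. Telescoping along a trajectory gives $V^{\pi,\mu'}\le V^*+\zeta/(1-\gamma)$ for every $\mu'$. Symmetrically, $V^{\pi',\mu}\ge V^*-\zeta/(1-\gamma)$ for every $\pi'$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Nearly orthogonal directions in a convex set

The next proof uses the potential argument familiar from the perceptron.

**Lemma 3.** *Let $A$ be compact and convex with diameter at most $D$, and let $0<R<D_n(A)$. Suppose that $\omega\in(0,1)$ and the integer $J\ge2$ satisfy $(2J)^{D^2/(\omega R)^2}\le n$. Then there are $o\in A$ and unit vectors $\theta_1,\dots,\theta_J$ such that $o+R\theta_j\in A$ for all $j$, and $|\langle\theta_i,\theta_j\rangle|\le\omega$ for $i\ne j$.*

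*Proof.* Suppose not. For each $o\in A$, choose a maximal family of unit vectors with these two properties. It has at most $J-1$ members $\theta_i$. Call the points $\Pi_A(o\pm\omega R\theta_i)$ the children of $o$.

Let $a\in A$ satisfy $|a-o|>R$, and put $\theta=(a-o)/|a-o|$. By convexity, $o+R\theta\in A$. Maximality then gives an $i$ with $|\langle a-o,\theta_i\rangle|\ge\omega R$. Projection onto $A$ does not increase the distance to $a$, so some child $o'$ satisfies
$$|a-o'|^2\le|a-o|^2-\omega^2R^2.$$

Grow a tree from any root in $A$ to depth $H=\lfloor D^2/(\omega R)^2\rfloor$. By the last display, every $a\in A$ lies within $R$ of a node. The tree has at most $\sum_{h=0}^H(2J-2)^h\le(2J)^H\le n$ nodes. This contradicts $R<D_n(A)$. ∎

### B.2 A finite Gaussian kernel

We discretize a Gaussian kernel at random points, in the spirit of Rust (1997). We also need control of two derivatives.

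**Fact 4.** There is an absolute constant $C_0$ with the following property. For $S_0\ge k$ independent standard Gaussian vectors in $\mathbb R^k$, both of these hold with positive probability:

- The empirical and Gaussian measures differ by at most $C_0\sqrt{k/S_0}$ on every intersection of at most five half-spaces.
- The empirical second-moment matrix has norm at most $1+C_0\sqrt{k/S_0}$.

The first statement is the VC inequality for a class of VC dimension $O(k)$ (Blumer et al., 1989; Vershynin, 2018, Chapter 8). The second is Gaussian covariance estimation (Vershynin, 2018, Chapter 4).

**Lemma 4.** *Let $0<\delta<1$ and $\ell=\sqrt{2\pi}/\delta$. There are $C_1,\Psi\ge1$, depending only on $\delta$, such that the following holds whenever $S_0\ge C_1k$. There are points $z_1,\dots,z_{S_0}\in\mathbb R^k$ and smooth functions $q_i:\mathbb R^k\to[0,\Psi/S_0]$ such that, for all $|u|\le1$, unit vectors $e,\theta,\theta'$, and $\nu\in\{0,1,2\}$:*

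*(i) $\big|\partial_e^\nu\big(\sum_iq_i(u)-1\big)\big|\le\frac12$.*

*(ii) $\big|\partial_e^\nu\big(\sum_iq_i(u)\operatorname{sgn}\langle\theta,z_i\rangle-[2\Phi(\ell\langle\theta,u\rangle)-1]\big)\big|\le\frac12$.*

*(iii) $\sum_i|\partial_eq_i(u)|\le\frac2\delta+\frac12$.*

*(iv) If $\langle\theta,\theta'\rangle\le\frac12$, then $\operatorname{sgn}\langle\theta,z_i\rangle\ne\operatorname{sgn}\langle\theta',z_i\rangle$ for at least $S_0/4$ indices.*

*Proof.* The density of $\mathcal N(\ell u,I)$ with respect to $\mathcal N(0,I)$ is $q_\infty(z,u)=\exp(\ell\langle z,u\rangle-\ell^2|u|^2/2)$. For standard Gaussian $z$, this gives
$$\mathbb Eq_\infty=1,\qquad\mathbb E[q_\infty\operatorname{sgn}\langle\theta,z\rangle]=2\Phi(\ell\langle\theta,u\rangle)-1,\qquad\mathbb E|\partial_eq_\infty|=\ell\sqrt{2/\pi}=2/\delta.$$
The first two identities may be differentiated in $u$ under the expectation. For (i)–(iii), it suffices to show that truncation and sampling each introduce an error of at most $1/4$.

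*Truncation.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $B\ge1$, put $q=q_\infty\,\psi(\langle z,u\rangle/B)$. Then, for $\nu\le2$,
$$|\partial_e^\nu(q-q_\infty)|\le C(\ell)\,(1+|\langle z,e\rangle|)^2\exp(\ell|\langle z,u\rangle|)\,\mathbf 1\{|\langle z,u\rangle|>B\}.$$
Both inner products are centred Gaussians of variance at most one. By Hölder's inequality, the expectation of the right side tends to zero as $B\to\infty$, uniformly in $k,u,e$. Fix $B$ so that it is at most $1/4$. Then $0\le q\le\Psi:=\exp(2\ell B)$.

*Sampling.* Take the points $z_i$ from Fact 4 and put $q_i(u)=q(z_i,u)/S_0$. Every sum in (i)–(iii) is the empirical mean of a function $F(y_1,y_2)\varsigma(z)$. Here $y_1=\langle z,u\rangle$, $y_2=\langle z,e\rangle$, and $\varsigma$ is either $1$ or $\operatorname{sgn}\langle\theta,z\rangle$.

The function $F$ depends on $u,e$ only through $|u|^2$ and $\langle u,e\rangle$. So these functions lie in a family that is independent of $k$ and equicontinuous on compact sets. They vanish for $|y_1|>2B$, and they satisfy $|F|\le C_2(1+y_2^2)$ with $C_2=C_2(\delta)$.

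Fix $B'\ge1$. On $[-2B,2B]\times[-B',B']$, all these $F$ can be approximated uniformly by bounded step functions on one grid of rectangles. A rectangle, together with a sign condition, defines an intersection of at most five half-spaces in $z$. By Fact 4, the sampling error of $F\varsigma\mathbf 1\{|y_2|\le B'\}$ therefore tends to zero as $S_0/k\to\infty$, uniformly in $k,u,e,\theta$.

The same argument applies to $y_2^2\mathbf 1\{|y_2|\le B'\}$. Subtracting this from the second-moment bound in Fact 4 gives, for the empirical mean $\widehat{\mathbb E}$,
$$\widehat{\mathbb E}\big[y_2^2\mathbf 1\{|y_2|>B'\}\big]\le\mathbb E\big[y_2^2\mathbf 1\{|y_2|>B'\}\big]+o(1).$$
On this tail, $|F|\le2C_2y_2^2$. Choosing first $B'$ and then $C_1$ large makes the total sampling error at most $1/4$.

For (iv), the Gaussian probability of disagreement is $\arccos\langle\theta,\theta'\rangle/\pi\ge1/3$. The event is a disjoint union of two intersections of two half-spaces. Fact 4 gives the claim for large $C_1$. ∎

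### B.3 Construction of the games

Set
$$\delta=\frac{\alpha}{20(1+L_PD)},\quad\ell=\frac{\sqrt{2\pi}}\delta,\quad t=\frac{\delta}{2\ell^2},\quad\omega=\frac{t^2}2,\quad c=(\omega\delta)^2,\quad J=\Big\lfloor\frac{n^c}2\Big\rfloor.$$
Take $C$ large enough that $n^c\ge4$. Then $J\ge2$ and $J\ge n^c/4$. Put $L=L_P/(1+\delta)$ and $\eta=2\gamma LV_{\max}$, so that $0\le\eta_0-\eta\le\delta\eta_0$.

**Directions.** Call player 1 *active* if $D_n(\mathcal U)>2\delta D$, and in that case put $R=D_n(\mathcal U)-\delta D$. Otherwise put $R=0$. Define activity and $R'$ likewise for player 2. At least one player is active, because $\kappa_n\ge1+\alpha$. Since $\phi$ is $1$-Lipschitz,
$$\frac{\eta_0}2\big(\phi(R)+\phi(R')\big)\ge(\kappa_n-\gamma)V_{\max}-2\delta\eta_0D\ge(1-\gamma)V_{\max}+8\delta\eta_0D.\tag{5}$$

We describe the case in which both players are active, and then give the change for the other case. As $R,R'>\delta D$, Lemma 3 applies to both action sets. It gives centres $o,o'$ and two families $(\theta_j)_{j\le J}$ and $(\theta'_j)_{j\le J}$. After negating the first family,
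$$o-R\theta_j\in\mathcal U,\qquad o'+R'\theta'_j\in\mathcal V.$$
Write $\tilde u=(u-o)/D$ and $\tilde v=(v-o')/D$. Both have norm at most one.

**Transitions.** Apply Lemma 4 in dimensions $d_u$ and $d_v$, with $S_0=\lceil C_1d\rceil$ and disjoint index sets $I,I'$. Let $\mathcal S=I\cup I'$. With $\mathbf 1_s$ denoting the point mass at $s$, define
$$P(\cdot\mid s,u,v)=\mathbf 1_s+\delta LD\Big[\sum_{i\in I}q_i(\tilde u)(\mathbf 1_i-\mathbf 1_s)+\sum_{i\in I'}q_i(\tilde v)(\mathbf 1_i-\mathbf 1_s)\Big].$$
This is a probability distribution, by (i) and $3\delta LD\le1$.

By (i) and (iii), its derivative along a unit direction in either action has $\ell^1$-norm at most $\delta L(2/\delta+1)\le2L_P$. Total variation distance is half the $\ell^1$-distance, so $P$ satisfies Assumption 2.

Suppose that a state distribution is at most $4\Psi/S$ everywhere. After one step under any policies, it is at most
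$$\Big(1-\frac{\delta LD}2\Big)\frac{4\Psi}S+\delta LD\,\frac{2\Psi}S=\frac{4\Psi}S.$$
This proves item 3.

**Two scalar functions.** Let
$$g(x)=\frac\delta2\big(2\Phi(\ell x)-1\big)=\int_0^x\exp(-\ell^2z^2/2)\,dz.$$
Define $\tilde g$ by $\tilde g(0)=0$, $\tilde g'(0)=1$ and $\tilde g''(x)=\psi(x/t)g''(x)$. Since $|g''(x)|\le\ell^2|x|$, we have $|\tilde g''|\le\delta$. Hence $|\tilde g(x)-x|\le\delta/2$ on $[-1,1]$. The difference $\chi=\tilde g-g$ vanishes on $[-t,t]$ and satisfies $|\chi'|\le1+\delta$ on $[-1,1]$.

Let $b$ be smooth and convex, with $b=0$ on $(-\infty,t]$ and $b'=1$ on $[2t,\infty)$. Then $0\le b'\le1$ and
$$x-b(x)\le2t\le\delta\quad\text{for all }x.\tag{6}$$

**Rewards.** Put $c_0=\frac{\eta_0}2(\phi(R)-\phi(R'))$, and define the reference reward
$$r_0(u,v)=c_0+\Big(\frac{mD^2}2+\delta\eta D\Big)\big(|\tilde u|^2-|\tilde v|^2\big).$$
For $j\le J$, write $x=\langle\theta_j,\tilde u\rangle$ and $y=\langle\theta'_j,\tilde v\rangle$. Game $j$ has reward
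$$r_j(s,u,v)=r_0(u,v)+\eta D\big[\chi(x)+a\,b(-x)+\chi(y)-(1-a)\,b(y)\big].$$
The weight $a=a_{j,s}\in[0,1]$ is chosen in the next subsection. For any choice, the bounds on $\chi'$ and $b'$, together with $\delta\le1/20$, give $|r_j|\le4\eta_0D+mD^2$. They also give a Lipschitz constant of at most $3\eta_0+mD$ in each action.

If a player is inactive, take any point of its action set as its centre. Delete its block of states, its sum in $P$, and its two terms in the bracket of $r_j$.

### B.4 The optimal $Q$-function

Fix $j$. Let $w_i=\operatorname{sgn}\langle\theta_j,z_i\rangle$ for $i\in I$, and $w_i=\operatorname{sgn}\langle\theta'_j,z_i\rangle$ for $i\in I'$.

**Lemma 5.** *The weights $a_{j,s}$ can be chosen so that $V_j^*=V_{\max}w$. With this choice, $Q_j^*$ is smooth, additively separable, and $m$-strongly convex-concave.*

*Proof.* Fix $s$, and define $E$ by
$$\frac\delta2\sum_{i\in I}q_i(\tilde u)(w_i-w_s)=g(x)+E(\tilde u).$$
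By (i) and (ii), $|E|\le\delta$ and $\|\nabla^2E\|\le\delta/2$ on the unit ball. Define $E'$ from $I'$ in the same way. Then
$$Q:=r_j+\gamma P(V_{\max}w)=\gamma V_{\max}w_s+c_0+A_a(u)+B_a(v),$$
where
$$A_a(u)=\tfrac m2|u-o|^2+\eta D\big[\tilde g(x)+E(\tilde u)+\delta|\tilde u|^2+a\,b(-x)\big],$$
$$B_a(v)=-\tfrac m2|v-o'|^2+\eta D\big[\tilde g(y)+E'(\tilde v)-\delta|\tilde v|^2-(1-a)\,b(y)\big].$$
As a function of $\tilde u$, the sum $\tilde g(x)+E(\tilde u)$ has a Hessian of norm at most $3\delta/2$. The Hessian of $\delta|\tilde u|^2$ is $2\delta$ times the identity. So $A_a$ is $m$-strongly convex, and likewise $B_a$ is $m$-strongly concave.

In each bracket, the first three terms sum to within $3\delta$ of $x$ or $y$, respectively. Evaluate $A_0$ at $o-z\theta_j$ for $z\in[0,R]$, and $B_1$ at $o'+z\theta'_j$ for $z\in[0,R']$. Using $\eta_0-\eta\le\delta\eta_0$ and $R,R'\le D$, we get
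$$\min A_0\le-\eta_0\phi(R)+4\delta\eta_0D,\qquad\max B_1\ge\eta_0\phi(R')-4\delta\eta_0D.$$
By (6),
$$\min A_1\ge-4\delta\eta_0D,\qquad\max B_0\le4\delta\eta_0D.$$
For an inactive player only the quadratic terms remain. Their extremum is $0$, so the same four inequalities hold.

The function $\Xi(a)=c_0+\min A_a+\max B_a$ is continuous. The four inequalities and (5) give
$$\Xi(0)\le-(1-\gamma)V_{\max},\qquad\Xi(1)\ge(1-\gamma)V_{\max}.$$
Choose $a_{j,s}$ with $\Xi(a_{j,s})=(1-\gamma)V_{\max}w_s$. Then $\min_u\max_vQ(s,u,v)=V_{\max}w_s$ at every state. So $(Q,V_{\max}w)$ solves (2), and uniqueness completes the proof. ∎

This proves items 1 and 2. Write $\|F\|_1=\mathbb E_\sigma|F|$. Lemma 4(iv) also gives
$$\|V_j^*-V_{j'}^*\|_1\ge V_{\max}/2\qquad(j\ne j').\tag{7}$$

### B.5 Counting queries

Say that $(u,v)$ *touches* $j$ if $|\langle\theta_j,\tilde u\rangle|\ge t$ or $|\langle\theta'_j,\tilde v\rangle|\ge t$, ignoring any inactive player. If $(u,v)$ does not touch $j$, then $r_j=r_0$ near $(u,v)$ at every state.

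Suppose that $h$ indices satisfy $|\langle\theta_j,\tilde u\rangle|\ge t$. Summing those vectors with suitable signs gives the Johnson-type bound
$$ht\le\Big|\sum\pm\theta_j\Big|\le\sqrt{h+h^2\omega}.$$
Hence $h\le2/t^2$, and each action pair touches at most $4/t^2$ indices.

Fix the algorithm's random seed. Transition samples can be generated from this seed, since $P$ is known. Run the algorithm for at most $T$ queries, answering them from $r_0$. At most $4T/t^2$ indices are touched. On every untouched game the run is identical, so it has the same output.

If this output is a function $W$, then by (7) it is within $V_{\max}/10$ of at most one $V_j^*$.

Suppose instead that the output is a pair $(\pi,\mu)$. Its trajectories have the same law in all the games. Let $V_0^{\pi,\mu}$ be its value under $r_0$. Pointwise, $\sum_j|r_j-r_0|\le8R_{\max}/t^2$, so
$$\sum_j\|V_j^{\pi,\mu}-V_0^{\pi,\mu}\|_1\le\frac{8R_{\max}}{t^2(1-\gamma)}.$$
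At most $C_3=80R_{\max}/(t^2(1-\gamma)V_{\max})$ of these summands exceed $V_{\max}/10$.

In game $j$, the saddle points of $Q_j^*$ are optimal policies. So both $V_j^{\pi,\mu}$ and $V_j^*$ lie between $\inf_{\pi'}V_j^{\pi',\mu}$ and $\sup_{\mu'}V_j^{\pi,\mu'}$. The Nash gap is therefore at least $\|V_j^{\pi,\mu}-V_j^*\|_1$. Outside the $C_3$ exceptional indices, success on an untouched game implies $\|V_0^{\pi,\mu}-V_j^*\|_1\le V_{\max}/5$. By (7), this holds for at most one $j$.

For each seed, the algorithm thus succeeds on at most $4T/t^2+C_3+1$ of the $J\ge n^c/4$ games. Averaging over the seed and enlarging $C$ proves item 4. ∎

## Appendix C: Proof of Corollary 2

Let $A\subset\mathbb R^k$, with $k\ge2$, be a ball or cube of circumradius one centred at the origin. We claim that
$$D_{2k}(A)^2\le1-\frac1k,\qquad D_n(A)^2\ge1-\frac{2\log n}k.\tag{8}$$

For the first bound, use as centres the $2k$ signed coordinate vectors scaled by $k^{-1/2}$. A point of norm $z\le1$ has a coordinate of absolute value at least $z/\sqrt k$. Its squared distance to the nearest centre is thus at most $z^2-2z/k+1/k\le1-1/k$.

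For the second bound, note that $A$ contains $\{\pm k^{-1/2}\}^k$. If such a point $\theta$ lies within $R<1$ of $o$, then $o\ne0$ and
$$\langle\theta,o\rangle\ge\frac{1-R^2+|o|^2}2\ge|o|\sqrt{1-R^2}.$$
By Hoeffding's inequality, this holds for at most a fraction $\exp(-k(1-R^2)/2)$ of these points. This proves (8).

Now let $\kappa_*=\gamma(1+L_P(D_{\mathcal U}+D_{\mathcal V}))$. If $\kappa_*\le1$, then (8) gives
$$\kappa_{2k}\le\gamma+(1-\gamma)\sqrt{1-1/k}\le1-\frac{1-\gamma}{2k}.$$
We may take $D_{\rm in}=\min(D_{\mathcal U},D_{\mathcal V})/\sqrt k$. Theorem 1 and Corollary 1 then give a polynomial bound.

If $\kappa_*>1$, then (8) gives constants $\alpha,c'>0$ such that $\kappa_n\ge1+\alpha$ for $n=\lfloor\exp(c'k)\rfloor$. Since $m=0$, the number $\kappa_n$ does not depend on $V_{\max}$. We may therefore decrease $V_{\max}$ until the games of Theorem 2 respect the prescribed $R_{\max}$ and $L_r$. These games have $O(k)$ states and require $\exp(\Omega(k))$ samples at a fixed accuracy.

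Finally, every point of the unit $\ell^1$-ball is the mean of a random vertex. The average of $j$ independent copies has mean squared error at most $1/j$; this is Maurey's argument. Hence $D_n\le j^{-1/2}$ for $n=(2k)^j$. A large enough constant $j$ gives $\kappa_n\le(1+\gamma)/2$ with $n$ polynomial in $k$, and Theorem 1 and Corollary 1 apply. ∎
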